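# The Exact Trade-off Between Augmentation and Weight Decay in Wasserstein Robustness Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Hu and Li bound the Wasserstein robust loss of an example by the ordinary loss plus weight decay, and refine the bound with one adversarial augmentation. We determine how far such bounds can be tightened. As in their analysis, the loss is $L$-smooth and globally $G$-Lipschitz in the input, and the transport cost is quadratic with penalty $\lambda$. Perturbations range over $\mathbb R^d$. For $\lambda\ge L$ and $d\ge 2N$, we find the exact smallest worst-case slack of an upper bound computed deterministically from $N$ gradient queries. It is the value of an explicit convex program in $2N$ variables, and a method that stores two vectors attains it. The slack equals $LG^2/(\lambda(\lambda+2L))$ for one query, and we estimate it within absolute constants for every $N$. In sufficiently high dimension, randomization, large parallel batches and higher derivatives improve it by an arbitrarily small amount at most. For $\lambda<L$ and $d\ge 2N+1$, the optimal deterministic slack tends to the floor $\frac{G^2}{2}(\frac1\lambda-\frac1L)$. The limit is approached exponentially fast on both sides of $\lambda=L$, while at $\lambda=L$ the slack is asymptotic to $2G^2/(LN^2)$.

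## 1. Introduction

Robustness to changes in the input distribution is a basic requirement for transferable features. A common approach penalizes the Wasserstein distance from the training distribution [2]. It replaces the loss of an example $x_0$ by
$$\phi=\max_{x}\ \ell(x;\theta)-\frac\lambda2\|x-x_0\|^2 .$$
Solving this subproblem for every example is expensive, which makes cheap upper bounds attractive.

Qian, Hu and Li [1] build the example level of their hierarchical method on two such bounds. Suppose that $\ell$ is $L$-smooth in $x$, and that $\nabla_x\ell$ is $L_\theta$-Lipschitz in $\theta$ and vanishes at $\theta=0$. For $\lambda>L$, their Theorem 1 gives
$$\phi\le \ell(x_0;\theta)+\frac\gamma2\|\theta\|^2,\qquad \gamma=\frac{L_\theta^2}{\lambda-L}.$$
Their Theorem 2 evaluates the loss at an augmented example and subtracts a correction, keeping the same $\gamma$. They conclude that augmentation can be better than regularization. This suggests a quantitative question: *how much weight decay is still needed after $N$ augmentations, chosen in the best possible way?*

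Known exact complexity results do not answer this question. They concern finding a point under a condition at the starting point. Here a value must be certified, and the assumption on $\theta$ bounds the gradient *everywhere* by $G=L_\theta\|\theta\|$. This global bound gives the algorithm additional, non-quadratic inequalities. A hard instance must respect it too.

In this work, we answer the question exactly for $\lambda\ge L$, deterministic methods and $d\ge2N$. We derive an optimal method from a small convex program and a matching pair of losses from its dual. A single gradient already reduces the coefficient to $2LL_\theta^2/(\lambda(\lambda+2L))$. This is of smaller order for large $\lambda$ and stays finite at $\lambda=L$. We then extend the lower bound to random and parallel augmentation in high dimension. For $\lambda<L$, we identify the weight decay that no fixed number of deterministic queries can remove in high dimension.

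Section 2 discusses earlier work. Section 3 gives the exact result and the method, Section 4 gives the extensions, and Section 5 concludes.

## 2. Related Work

**Wasserstein Robustness:** Sinha et al. [2] observe that the subproblem is strongly concave for $\lambda>L$ and solve it by gradient ascent. The bounds of [1] avoid this inner loop, using a single step similar to adversarial training [3]. We optimize over all bounds computable with a given number of queries.

**Exact Oracle Complexity:** The oracle model and the resisting oracle are due to Nemirovski and Yudin [4]. Exact complexities are known for smooth convex minimization [5, 6] and for the distance to the minimizer in the strongly convex case [7, 8, 9]. The closest work is Drori [10], who determines the exact function-value complexity under weighted combinations of initial distance, suboptimality and gradient norm. Our hard instance has three scalars per coordinate, like his refinement of [7]. The differences are the certification criterion, the global gradient bound and the treatment of nonconcave subproblems. Deriving a method from multipliers follows [11], and maintaining an aggregated quadratic bound is related to [12]. The random rotation used for Theorem 3 is a standard device [13].

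**Interpolation:** Interpolation conditions are known for smooth nonconvex functions [14]. For weakly convex functions, Rubbens and Hendrickx [15] show that a global subgradient bound is stronger than a bound at the sampled points, and give tight conditions. Our Lemma 1 is a smooth analogue, based on envelopes of Lasry–Lions type [16].

## 3. Optimal Certificates

### 3.1 Problem Formulation

Fix $\theta\neq0$ and let inputs range over Euclidean $\mathbb R^d$. Smoothness means that $\nabla_x\ell$ is $L$-Lipschitz, as used in the proof of Theorem 2 of [1]. The assumptions then say precisely that $\ell(\cdot;\theta)$ is $L$-smooth and $G$-Lipschitz. Indeed, any such function $\ell_0$ arises from the family $\ell(x;\theta')=\min\{1,\|\theta'\|/\|\theta\|\}\,\ell_0(x)$.

Replacing $\ell$ by $\frac{L}{G^2}\ell(x_0+\frac GLx)$, we may assume $x_0=0$ and $L=G=1$. Let $\mathcal F$ be the resulting class of losses, and write
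$$t=\frac L\lambda,\qquad T=1+t,\qquad s=1-t,\qquad q=\frac sT,\qquad \phi(\ell)=\max_x\ \ell(x)-\frac{\|x\|^2}{2t}.$$

**Definition 1.** An *$N$-query certificate* is a deterministic procedure that adaptively queries $(\ell,\nabla\ell)$ at $N$ arbitrary points and returns a number $U(\ell)\ge\phi(\ell)$, for every $\ell\in\mathcal F$. Its *slack* is $\sup_{\ell\in\mathcal F}(U(\ell)-\phi(\ell))$. Let $\Delta_N$ be the infimum of the slack over all such certificates.

In the original units, the optimal slack is $\Delta_NG^2/L$. Equivalently, consider quantities $S$ computed from $N$ queries that always satisfy $S\le\phi\le S+\frac\gamma2\|\theta\|^2$. The infimum of the possible coefficients is
$$\gamma_N=2\Delta_NL_\theta^2/L .$$
Both bounds of [1] have slack at least $t/(2(1-t))$, as a constant loss shows.

### 3.2 Exact Slack

Let $\alpha$ be a probability vector in $\mathbb R^N$ and let $0\le\beta_k\le\alpha_k/2$. Define
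$$A_k=\sum_{j\le k}\alpha_j,\quad R_k=\sum_{j>k}\beta_j,\quad \varepsilon_k=\frac{\alpha_k}2-\beta_k,\quad \kappa=\frac1T-R_0,\quad c_k=\frac1s-R_k-\frac{A_k}2,$$
and the quadratic forms
$$P_k(p,y,z)=\kappa p^2+(A_k+\varepsilon_k)y^2+c_kz^2-2\beta_kpy-2R_kpz-A_kyz .$$
Substituting the stationary value of $z$ gives
$$\bar P_k(p,y)=\kappa p^2+(A_k+\varepsilon_k)y^2-2\beta_kpy-\frac{(R_kp+A_ky/2)^2}{c_k}.$$

*Convention for $s=0$.* Any variable whose square is divided by $s$ is fixed at zero, and that term is omitted. Thus $z=0$ and $1/c_k=0$.

Call $(\alpha,\beta)$ *feasible* if $\bar P_k\succeq0$ for $k=1,\dots,N$. For $t\le1$ this is equivalent to the linear matrix inequalities $P_k\succeq0$, and we define
$$W_N=\min_{(\alpha,\beta)\text{ feasible}}C(\alpha,\beta),\qquad C(\alpha,\beta)=\sum_{k=1}^N\Big(\frac{\alpha_k^2}{2\beta_k}-\alpha_k\Big).\tag{1}$$
Here $0^2/0=0$, and $\alpha_k^2/0=\infty$ for $\alpha_k>0$. The main result follows. All theorems are proved in the appendix.

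**Theorem 1.** *Let $\lambda\ge L$, $N\ge1$ and $d\ge2N$. Then $\Delta_N=W_N$. Algorithm 1 has slack at most $W_N$ in every dimension, and the lower bound uses only non-negative losses.*

**Proposition 1.** *For $t\le1$, $W_1=t^2/(1+2t)$.*

*Proof.* With $\alpha_1=1$, we have $\bar P_1=(\frac1T-\beta_1)p^2+(\frac{1+2t}T-\beta_1)y^2-2\beta_1py$. This form is non-negative exactly when $\beta_1\le(1+2t)/(2T^2)$, and that bound is below $1/2$. Hence $W_1=T^2/(1+2t)-1$. ∎

In the original units, the corresponding certificate is
$$\phi\le\ell(x_0;\theta)+\frac{\|\nabla_x\ell(x_0;\theta)\|^2}{2(\lambda+L)}+\frac{LL_\theta^2}{\lambda(\lambda+2L)}\|\theta\|^2 .$$

The global gradient bound matters even for one query at the origin. At $t=1$ it implies the initial conditions $\|\nabla\ell(0)\|\le1$, $\|x^*\|\le1$ and $\phi-\ell(0)\le\frac12$, where $x^*$ is the maximizer. The $1$-smooth functions $\frac x2-\frac{x^2}2$ and $\frac x2+\frac{x^2}2-(x-\frac34)_+^2$ satisfy all three conditions and agree to first order at $0$. Yet their robust losses differ by $\frac38$, which exceeds $W_1=\frac13$.

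**Theorem 2.** *Let $\lambda\ge L$, $\rho=1-\sqrt{\frac{\lambda-L}{\lambda+L}}$ and $\Lambda=\rho^N\big/\sum_{j=0}^{N-1}\rho^{2j}$. Then*
$$\Lambda^2/11\le W_N\le43\Lambda^2 .$$
*If $\lambda=L$ and $N\ge2$, then*
$$\frac{2}{(N+1)(N+\log N+4)}\le W_N\le\frac2{N^2-2}.$$

### 3.3 Efficient Certification

For a point $x$ with gradient $g=\nabla\ell(x)$, put
$$u=x+g,\qquad v=x-g,\qquad a=\ell(x)+\tfrac12\|g\|^2,\qquad b=\ell(x)-\tfrac12\|g\|^2.\tag{2}$$
After $k$ queries, the method holds the following quadratic function of two free vectors:
$$\begin{aligned}\Phi_k(u,v)={}&\sum_{j\le k}\Big(\frac{\beta_j}2\|u-v_j\|^2-A_j\|g_j\|^2\Big)+\sum_{j<k}\frac{A_j}4\|u_j-v_{j+1}\|^2\\&+\frac{A_k}4\|u_k-v\|^2+\frac{R_k}2\|u-v\|^2-\frac{\|u\|^2}{2T}-\frac{\|v\|^2}{2s}.\end{aligned}$$
Terms multiplied by $A_0=0$ are absent.

> **Algorithm 1: Certified Augmentation**
>
> **Input:** feasible $(\alpha,\beta)$ with positive entries (a minimizer of (1) for Theorem 1).
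>
> **For** $k=1,\dots,N$:
> 1. Take a stationary point $(\hat u,\hat v)$ of $\Phi_{k-1}$, using $(0,0)$ when $k=1$.
> 2. Query $x_k=\hat v+\big[\beta_k(\hat u-\hat v)+\tfrac12A_{k-1}(u_{k-1}-\hat v)\big]/A_k$.
>
> **Return** $U=S+C(\alpha,\beta)$, where $S=a_N-\|u_N\|^2/(2T)$.

Up to a constant, $\Phi_k$ depends on the past only through $u_k$ and $\sum_{j\le k}\beta_jv_j$. Each iteration therefore needs two stored vectors and a $2\times2$ linear system. The augmented example $\frac tTu_N$ has penalized loss at least $S$.

## 4. Stronger Oracles and Smaller Penalties

### 4.1 Random and Parallel Augmentation

In practice, augmentation is random and applied in batches. Consider randomized procedures with $N$ adaptive rounds and $M$ queries per round. Let each query return the germ of $\ell$ at the point, that is, all local information, including every derivative that exists.

**Theorem 3.** *Let $\lambda\ge L$, $N\ge1$ and $\epsilon>0$. There is $K=K(t,N,\epsilon)$ such that, for every $M\ge1$ and $d\ge K\log(2M)$, no such procedure achieves*
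$$\Pr\big[\phi(\ell)\le U\le\phi(\ell)+W_N-\epsilon\big]\ge\tfrac23\quad\text{for all }\ell\in\mathcal F .$$

Random crops and flips are chosen independently of the loss, so they form a single round. To improve the one-gradient slack of Proposition 1 by a fixed amount, their number must be exponential in $d$.

### 4.2 Below the Concavity Threshold

For $\lambda<L$ the subproblem can be nonconcave, but Algorithm 1 remains valid.

**Theorem 4.** *Let $\lambda<L$, $N\geq1$, $d\ge2N+1$ and $\vartheta=\log(1+\sqrt{|q|/2})$. There is $c(t)>0$ such that*
$$c(t)\,N^{-3}e^{-4N\operatorname{arccosh}t}\ \le\ \Delta_N-\frac{t-1}2\ \le\ \frac{|q|}{\sinh^2(N\vartheta)}.$$
*The upper bound holds in every dimension.*

For $1<t\le2$, both exponents have order $N\sqrt{t-1}$. Combining Theorems 1, 2 and 4 with $d\ge2N+1$ gives
$$\lim_{N\to\infty}\gamma_N=L_\theta^2\Big(\frac1\lambda-\frac1L\Big)_+ .$$
The convergence is exponential for every fixed $\lambda\ne L$.

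## 5. Conclusion

We have determined the optimal form of the example-level bounds of [1] for every query budget when $\lambda\ge L$ and $d\ge2N$. The results concern worst-case certification and make no claim about the accuracy of trained networks. For $\lambda<L$ we obtain the exact limit, but the finite-$N$ value and the exact exponent remain open.

## Appendix A. Two Lemmas

We use the Huber function
$$h(r)=\min_{w\ge2}\Big(\frac{r^2}{2w}+\frac w2-1\Big)=\begin{cases}r^2/4,&0\le r\le2,\\ r-1,&r\ge2.\end{cases}\tag{3}$$
The unique minimizer is $w=\max\{2,r\}$. As a function of $r^2$, $h$ has slope $1/(2w)$ at this $w$.

**Lemma 1.**

(a) *For $\ell\in\mathcal F$ and any two points $x,x'$, the quantities (2) satisfy $a-b'\le h(\|u-v'\|)$.*

(b) *Given finitely many pairs $(b_j,v_j)$, define*
$$\psi_j(u)=b_j+h(\|u-v_j\|),\qquad \Psi=\min_j\psi_j,\qquad \ell(x)=\max_u\ \Psi(u)-\tfrac12\|u-x\|^2 .$$
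*Then $\ell\in\mathcal F$, the unique maximizer is $u(x)=x+\nabla\ell(x)$, and*
$$\min_ib_i\le\ell(x)\le b_j+\tfrac12\|x-v_j\|^2,\qquad \phi(\ell)=\max_u\ \Psi(u)-\frac{\|u\|^2}{2T}.$$

(c) *If the pairs come from querying a member of $\mathcal F$ at points $x_j$, then the loss in (b) reproduces those values and gradients.*

*Proof.* (a) Smoothness gives, for all $\xi$ and $\xi'$,
$$\ell(\xi)\ge a-\tfrac12\|\xi-u\|^2,\qquad \ell(\xi')\le b'+\tfrac12\|\xi'-v'\|^2.\tag{4}$$
Hence $a-b'\le\frac12\|\xi-u\|^2+\|\xi-\xi'\|+\frac12\|\xi'-v'\|^2$. Place $\xi$ and $\xi'$ on the segment $[u,v']$, at distance $\min\{1,\|u-v'\|/2\}$ from its respective ends.

(b) Since $\Psi$ is $1$-Lipschitz, so is $\ell$. Since $h(r)=r^2/4-(r-2)_+^2/4$, each $\psi_j-\|\cdot\|^2/4$ is concave. Thus $\ell+\frac12\|\cdot\|^2$ is the conjugate of the $\frac12$-strongly convex function $\frac12\|\cdot\|^2-\Psi$. It is therefore convex with $2$-Lipschitz gradient $u(x)$. By cocoercivity, $u(x)-x$ is $1$-Lipschitz.

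The lower bound on $\ell$ follows by taking $u=x$, and the upper bound from $h(r)\le r^2/4$. Maximizing over $x$ before $u$ gives the formula for $\phi$.

(c) By (a), $\Psi(u_j)\ge a_j$. Hence $a_j-\frac12\|x-u_j\|^2\le\ell(x)\le b_j+\frac12\|x-v_j\|^2$. Both bounds have the prescribed value and gradient at $x_j$. ∎

**Lemma 2.** *For every $t>0$ and $\ell\in\mathcal F$, Algorithm 1 is well defined and $S\le\phi(\ell)\le S+C(\alpha,\beta)$.*

*Proof.* Let $\bar\Phi_k(u)$ be the value of $\Phi_k(u,\cdot)$ at its stationary point, or at $v=0$ if $s=0$. This point is unique because the coefficient of $\|v\|^2$ is $-c_k/2\ne0$.

We show by induction that $\bar\Phi_k\le0$ for $k\ge1$. A quadratic bounded above attains its maximum. The claim therefore implies that $\Phi_k$ has stationary points, all with non-positive value. To start, $(0,0)$ is stationary for $\Phi_0$ with value $0$.

Fix $x_k$ and substitute $g_k=x_k-v_k$ and $u_k=2x_k-v_k$, so that $\Phi_k$ becomes a function $\Gamma(u,v_k,v)$. We have
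$$\tfrac14\|u_k-v\|^2-\|g_k\|^2=\langle x_k-v_k,v_k-v\rangle+\tfrac14\|v_k-v\|^2 .$$
It follows that $\Gamma(u,v,v)=\Phi_{k-1}(u,v)$. It also follows that the quadratic part of $\Gamma$ is $-\frac12P_k(u,-v_k,-v)$, summed over coordinates.

At $(\hat u,\hat v,\hat v)$, the derivative of $\Gamma$ in $v_k$ is
$$\beta_k(\hat v-\hat u)+\tfrac12A_{k-1}(\hat v-u_{k-1})+A_k(x_k-\hat v),$$
which vanishes by the choice of $x_k$. Since $(\hat u,\hat v)$ is stationary for $\Phi_{k-1}$, the derivatives in the other free variables vanish too. Expanding around this point, eliminating $v$ and using $\bar P_k\succeq0$ gives $\bar\Phi_k\le\Phi_{k-1}(\hat u,\hat v)\le0$.

Let $x_*$ attain $\phi$. Then $x_*=tg_*$, so $\phi=a_*-\|u_*\|^2/(2T)$. Since $a_k-b_k=\|g_k\|^2$,
$$a_*-a_N=\sum_k\alpha_k(a_*-b_k)+\sum_{k<N}A_k(a_k-b_{k+1})-\sum_kA_k\|g_k\|^2 .$$
Apply Lemma 1(a) and (3), with $w=\alpha_k/\beta_k$ in the first sum and $w=2$ in the second. The stationary value of $\frac14\|u_N-v\|^2-\frac{\|v\|^2}{2s}$ is $\frac{\|u_N\|^2}{2T}$, so we obtain $\phi-S\le C+\bar\Phi_N(u_*)\le C$. Finally, (4) at $\xi=\frac tTu_N$ gives $\phi\ge\ell(\xi)-\frac{\|\xi\|^2}{2t}\ge S$. ∎

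## Appendix B. Proof of Theorem 1

Here $0<t\le1$, so $0\le q<1$.

**Step 1: Minimizers have positive entries.** The feasible set is compact and $C$ is lower semicontinuous. Uniform $\alpha$ with small positive $\beta$ makes every $P_k$ positive definite, because $c_k\ge\frac12$. So (1) has a minimizer with finite value and satisfies Slater's condition.

With $E=\sum_j\varepsilon_j$ and $F_k=\sum_{j>k}\varepsilon_j$, expansion gives
$$P_k=\frac{(z-qp)^2}{2q}+A_k(p-y)(z-y)+A_{k-1}py+Ep^2+\varepsilon_k(2py+y^2)+F_k(2pz+z^2).\tag{5}$$
The first term is absent when $q=0$. Every feasible point has $E>0$, and hence $C>0$. Otherwise the first $k$ with $\alpha_k>0$ would give $P_k(1,y,q)=\alpha_k(1-y)(q-y)<0$ for $q<y<1$.

For $N\ge2$, take a minimizer for $N-1$, multiply $(\alpha,\varepsilon)$ by $1-\eta$, and append $(\alpha_N,\varepsilon_N)=(\eta,0)$. By (5), the first $N-1$ forms remain non-negative. As $\eta\to0$, the last form tends to $(\frac q2+E)p^2+y^2-yz+\frac{z^2}{2q}$, which is positive definite. The new point is thus feasible for small $\eta>0$, and $W_N\le(1-\eta)W_{N-1}<W_{N-1}$.

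Deleting an index with $\alpha_k=0$ preserves feasibility and cost. Hence every minimizer has $\alpha_k>0$ for all $k$, and finiteness forces $\beta_k>0$. Lemma 2 now gives $\Delta_N\le W_N$.

**Step 2: The dual configuration.** Given triples $\xi_k=(p_k,y_k,z_k)$ and orthonormal vectors $e_1,\dots,e_N$, set $p_{N+1}=y_{N+1}=0$. For $k\le N+1$, define
$$u^\circ=\sum_{j\le N}p_je_j,\qquad v_k=-\sum_{j<k}z_je_j-y_ke_k,\qquad r_k=\|u^\circ-v_k\| .$$
Put $b_1=0$ and, for $k\le N$,
$$b_{k+1}=b_k+\tfrac14D_k,\qquad D_k=(y_k-z_k)(3y_k+z_k)-y_{k+1}^2 .$$
Let $J=b_{N+1}+\frac{\|u^\circ\|^2}{2T}+\frac{\|v_{N+1}\|^2}{2s}$. Expanding by coordinates gives
$$r_k^2-r_{k+1}^2-D_k=2(y_k-z_k)(p_k-y_k)-2p_{k+1}y_{k+1}.\tag{6}$$
Using also $\frac14\sum_kA_kD_k=b_{N+1}-\sum_k\alpha_kb_k$, we get for every $(\alpha,\beta)$
$$C-\frac12\sum_kP_k(\xi_k)=\sum_k\Big(\alpha_kb_k+\frac{\beta_kr_k^2}2+\frac{\alpha_k^2}{2\beta_k}-\alpha_k\Big)-J.\tag{7}$$
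By (3), every choice of triples therefore satisfies
$$W_N\ge\min_{k\le N}\big(b_k+h(r_k)\big)-J.\tag{8}$$

Now fix a minimizer $(\alpha,\beta)$. Slater's condition gives positive semidefinite multipliers $X_k$ with range in $\ker P_k$. The minimizer also minimizes $C-\frac12\sum_k\langle X_k,P_k\rangle$ when the matrix constraints are dropped.

The off-diagonal entries of $P_k$ are non-positive, so taking coordinatewise absolute values preserves its kernel. The kernel equations are
$$\kappa p=\beta_ky+R_kz,\qquad 2\beta_kp=A_k(2y-z)+2\varepsilon_ky,\qquad c_kz=R_kp+\tfrac12A_ky,\tag{9}$$
with the third replaced by $z=0$ when $s=0$. By the second equation, a non-negative kernel vector with $y=0$ vanishes. So the kernel has dimension at most one, and $X_k=\xi_k\xi_k^\top$ for a non-negative solution $\xi_k$ of (9), possibly zero.

We use these triples from now on. Our minimizer minimizes the right side of (7), and all $\alpha_k$ are positive. Therefore, for all $k\le N$,
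$$\beta_k=\frac{\alpha_k}{\max\{2,r_k\}},\qquad b_k+h(r_k)=W_N+J.\tag{10}$$

**Step 3: $z_k\le y_k$ and $D_k\ge0$.** These inequalities will prevent even distant queries from revealing later directions.

When $s>0$, we have $c_k\ge1/(2q)$ and $R_k\le(1-A_k)/2$. So (9) gives $z_k\le q((1-A_k)p_k+A_ky_k)$, which also holds when $s=0$. For $k=N$ this proves both claims.

If $y_k>p_k$, then $z_k\le y_k$, and (9) yields $2\beta_kp_k\ge A_ky_k\ge2\beta_ky_k$, a contradiction. Hence
$$y_k\le p_k,\qquad z_k\le qp_k .$$
The first equations in (9) say that $u^\circ/T=\sum_k\beta_k(u^\circ-v_k)$. Since $\beta_kr_k\le\alpha_k$, we have $\|u^\circ\|\le T$. Also $\|v_k\|\le\|u^\circ\|$, so $r_k\le2T$.

Fix $k<N$. We drop the index $k$ and mark the index $k+1$ by a prime. By (10), $h(r)-h(r')=D/4$. For radii at most $2T$, the slope of $h$ in $r^2$ lies in $[\frac1{4T},\frac14]$. Thus $r^2-r'^2=(1+\tau)D$ for some $\tau\in[0,t]$, and (6) becomes
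$$\tau D=2(y-z)(p-y)-2p'y'.\tag{11}$$
Equivalently,
$$(y-z)\big[2(p-y)-\tau(3y+z)\big]=y'(2p'-\tau y')\ge0 .$$
If $z>y$, then $s>0$ and $p-y>z/q-z=2tz/s\ge2tz$. The bracket would be positive and the left side negative. So $z\le y$ at every index.

Next we show that
$$py'\le(3y+z)p'.\tag{12}$$
If $y=0$, then $p=0$ and there is nothing to prove. Otherwise, use the identity
$$P_{k+1}(p,y+z,z)=P_k(p,0,z)-y\big[2\beta'p-A'(y+z)-\varepsilon'(y+2z)\big].$$
Its left side is non-negative, and $P_k(p,0,z)=(A+\varepsilon)y^2$ because $\xi_k\in\ker P_k$. Since $A+\varepsilon\le2A'$,
$$2\beta'p\le(A+\varepsilon)y+A'(y+z)+\varepsilon'(y+2z)\le(3y+z)(A'+2\varepsilon').$$
On the other hand, (9) and $z'\le y'$ give $(A'+2\varepsilon')y'\le2\beta'p'$. These two inequalities prove (12).

Multiplying (11) by $y'$ and applying (12) gives $\tau Dy'\le2p'D$. If $y'>0$, then $2p'-\tau y'>0$, so $D\ge0$. If $y'=0$, then $D=(y-z)(3y+z)\ge0$.

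**Step 4: One new direction per query.** Let $\ell_k$ be the loss of Lemma 1(b) built from the first $k$ pairs $(b_j,v_j)$. It is non-negative, and for $k\le N$ it depends only on $e_1,\dots,e_k$.

Let $k\le N$, suppose $x\perp e_k,\dots,e_N$, and let $u=u(x)$ be the maximizer defining $\ell_k(x)$. This point maximizes a minimum of differentiable concave functions. Hence
$$u-x=\sum_{i\le k}\mu_i(u-v_i)\quad\text{with }\mu_i\ge0,\ \ \sum_i\mu_i\le\tfrac12 .$$
Write $u^j=\langle u,e_j\rangle$. Taking coordinates gives $u^j=0$ for $j>k$, and $u^k=\mu_ky_k/(1-\sum_i\mu_i)\le y_k$. For $k\le j\le N$, Step 3 then gives
$$\|u-v_j\|^2-\|u-v_{j+1}\|^2=(y_j-z_j)(2u^j+y_j+z_j)-y_{j+1}^2\le D_j .$$
Since $D_j\ge0$ and the slope of $h$ in $r^2$ lies in $[0,\frac14]$,
$$h(\|u-v_j\|)-h(\|u-v_{j+1}\|)\le D_j/4.\tag{13}$$
Thus $\psi_k(u)\le\psi_{k+1}(u)\le\dots\le\psi_{N+1}(u)$, and so $\ell_m(x)=\ell_k(x)$ for every $m\ge k$. As $\ell_m\le\ell_k$ everywhere, the gradients at $x$ agree too.

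**Step 5: The lower bound.** When a certificate queries $x_k$, choose $e_k$ orthogonal to $x_1,\dots,x_k$ and $e_1,\dots,e_{k-1}$. This is possible because $d\ge2N$. Answer with $\ell_k$. By Step 4, all answers are consistent with both $\ell_N$ and $\ell_{N+1}$. Lemma 1(b) and (10) give
$$\phi(\ell_N)\ge W_N+J-\frac{\|u^\circ\|^2}{2T},\qquad \phi(\ell_{N+1})\le b_{N+1}+\frac{\|v_{N+1}\|^2}{2s}=J-\frac{\|u^\circ\|^2}{2T}.\tag{14}$$
The common output is at least $\phi(\ell_N)$, so it exceeds $\phi(\ell_{N+1})$ by at least $W_N$. ∎

## Appendix C. Proof of Theorem 2

Write $Z_k=\sum_{j=0}^{k-1}\rho^{2j}$.

**Lower bounds.** In (8), take $z_k=qp_k$, so that $J=b_{N+1}+r_{N+1}^2/4$. Suppose that $r_k\le2$ for $k\le N$, and that $p_{k+1}y_{k+1}=(y_k-qp_k)(p_k-y_k)$ for $k<N$. By (6), the numbers $b_k+r_k^2/4$ are equal for $k\le N$, and
$$W_N\ge\tfrac12(y_N-qp_N)(p_N-y_N).\tag{15}$$

Choose $y_k=\nu p_k$ with $\nu=\sqrt q+\frac\rho{N+1}$, and let $p_{k+1}^2=\varrho p_k^2$, where
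$$\varrho=(1-q/\nu)(1-\nu)\ge\rho^2\frac N{N+1}.$$
Normalize so that $\sum_kp_k^2=1$, which ensures $r_k\le2$. Then
$$W_N\ge\frac{\nu}{2\sum_{k=1}^N\varrho^{-k}}\ge\frac{\nu\rho^{2N}}{2eZ_N}.$$
Moreover, $\nu Z_N\ge\frac{1-\rho^{2N}}{1+\rho}+\frac{N\rho^{2N}}{N+1}\ge\frac12$. So $W_N\ge\Lambda^2/(4e)\ge\Lambda^2/11$.

For $q=0$, take instead $p_k^2=c(k+1)/k$ and $y_k=p_k/(k+1)$, with $c=4/(N+\log N+4)$. Then $r_k^2\le c(N+1+\log N+\frac52)\le4$, and (15) gives $W_N\ge c/(2(N+1))$.

**Upper bounds.** Take $\varepsilon_k=E\alpha_k$ with $0<E<\frac12$, so that $C=2E/(1-2E)$. It suffices to check $P_k$ on non-negative vectors, where the last two terms of (5) can be dropped. Minimizing the remainder over real $z$ leaves
$$A_k\big(1-\tfrac q2A_k\big)(p-y)^2-\big((1-q)A_k+A_{k-1}\big)p(p-y)+(A_{k-1}+E)p^2 .$$
Put $\sigma=\sqrt{A_k}$, $\sigma_-=\sqrt{A_{k-1}}$ and
$$X=\sigma\sqrt{1-q\sigma^2/2},\qquad Y=\sigma\sqrt{q-q\sigma^2/2},\qquad B=\sqrt{\sigma_-^2+E}.$$
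By its discriminant, the form is non-negative if $|X-B|\le\sqrt{Y^2+E}$. One direction always holds, since $B^2\le\sigma^2+E\le X^2+Y^2+E$. It remains to ensure
$$X\le\sqrt{\sigma_-^2+E}+\sqrt{Y^2+E}.\tag{16}$$
For $q=0$ and $N\ge2$, the choice $\sqrt{A_k}=k/N$ and $E=N^{-2}$ satisfies (16). It gives $W_N\le2/(N^2-2)$.

In general, let $E=16\Lambda^2$. If $E>\frac18$, then $W_N\le W_1\le\frac13<\frac83E$ and we are done. Otherwise define
$$f(m)=\frac m{1+m/2},\qquad m_k=2\Lambda\rho^{-k}Z_k,\qquad \sqrt{A_k}=f(m_k).$$
The sequence $A_k$ increases from $0$ to $1$, and $\rho m_k=m_{k-1}+\delta$ with $\delta=2\Lambda\rho^{k-1}$.

The inequality $\sqrt{1-x}\ge1-x$ on $[0,1]$ gives $X+Y\ge\sigma(1+\sqrt q)(1-\sqrt q\,\sigma/2)$. Since $X^2-Y^2=(1-q)\sigma^2$ and $f$ is $1$-Lipschitz on $[0,\infty)$,
$$X-Y\le\frac{\rho\sigma}{1-\sqrt q\,\sigma/2}=f(\rho m_k)\le\sigma_-+\delta .$$
Thus (16) holds whenever $E\ge\delta^2+2\delta\min\{\sigma_-,Y\}$. We have $\delta^2\le4\Lambda^2$, and there are two cases.

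- If $\rho\le\frac12$, then $\delta\sigma_-\le\delta m_{k-1}=4\Lambda^2Z_{k-1}\le\frac{16}3\Lambda^2$.
- If $\rho\ge\frac12$, then $\delta Y\le\delta(1-\rho)m_k\le\frac{4\Lambda^2}{\rho(1+\rho)}\le\frac{16}3\Lambda^2$.

Since $4+\frac{32}3<16$, the point is feasible, and $W_N\le\frac83E\le43\Lambda^2$. ∎

## Appendix D. Proof of Theorem 3

Use the construction of Appendix B with $b_k$ replaced by $b_k+k\eta$, where $\eta=\epsilon/(2N)$. As in (14), $\phi(\ell_N)-\phi(\ell_{N+1})\ge W_N-\epsilon/2$. No output is therefore successful for both losses.

Let $\Pi_k$ be the projection onto $\operatorname{span}(e_k,\dots,e_N)$. We claim that there is $\zeta\in(0,\frac12]$, independent of $d$, such that
$$\|\Pi_kx\|\le\zeta\|x\|\quad\Longrightarrow\quad \ell_N=\ell_{N+1}=\ell_k\text{ near }x.\tag{17}$$

Let $u(\cdot)$ be the maximizer map of $\ell_k$, and put $\bar x=x-\Pi_kx$. The derivation of (13) does not involve the offsets $b_j$. So $\psi_j-\psi_k\ge\eta$ at $u(\bar x)$ for every $j>k$. The gradient of $h(\|u\|)$ is $u/\max\{2,\|u\|\}$, and therefore
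$$\|\nabla(\psi_j-\psi_k)(u)\|\le\frac{K_0}{1+\|u\|},$$
where $K_0$ depends only on $\max_i\|v_i\|$.

The map $u(\cdot)$ is $2$-Lipschitz and moves points by at most $1$. It sends the segment $[\bar x,x]$ to a path of length at most $2\zeta\|x\|$, on which $1+\|u\|\ge\|x\|/2$. Along this path, $\psi_j-\psi_k$ changes by at most $4K_0\zeta$. Choose $\zeta$ with $4K_0\zeta<\eta$. Then $\psi_j>\psi_k$ at $u(x')$ for all $x'$ near $x$ and all $j>k$, which proves (17).

Now draw $e_1,\dots,e_N$ as a uniformly random orthonormal frame, and answer round $k$ with $\ell_k$. The queries of round $k$ depend only on the random seed and $e_1,\dots,e_{k-1}$. Conditionally on these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a space of dimension $d-k+1$. For each such query $x$, the spherical cap bound gives
$$\Pr\big[|\langle x,e_j\rangle|>\zeta\|x\|/\sqrt N\big]\le2e^{-(d-N)\zeta^2/(2N)} .$$
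There are at most $MN^2$ such events. If $d\ge K\log(2M)$ with $K$ large enough, their union has probability at most $\frac14$.

Outside this union, (17) shows that the runs on $\ell_N$ and $\ell_{N+1}$ coincide. Averaged over the frame, the two success probabilities therefore sum to at most $\frac54<\frac43$. So some loss has success probability below $\frac23$. ∎

## Appendix E. Proof of Theorem 4

**Upper bound.** Let $\eta=2|q|/\sinh^2(N\vartheta)$, $w=T+\eta$ and $\beta_k=\alpha_k/w$. Then $C=\frac{t-1}2+\frac\eta2$, $\kappa\ge\eta/w^2$ and $-1/c_k\ge2|q|$. Hence
$$\bar P_k(wp,y)\ge\eta p^2+A_ky^2-2\alpha_kpy+2|q|\big((1-A_k)p+A_ky/2\big)^2 .$$
This is non-negative when $py\le0$. When $py>0$, it is non-negative provided that
$$\alpha_k^2\le A_k\big(\eta+2|q|(1-A_k)^2\big).\tag{18}$$

Take $A_k=(1-m_k)^2$ with $m_k=\sinh((N-k)\vartheta)/\sinh(N\vartheta)$. Using $\sinh(x+\vartheta)-\sinh x\le(e^\vartheta-1)\cosh x$, we obtain
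$$\alpha_k^2\le4A_k(m_{k-1}-m_k)^2\le A_k(\eta+2|q|m_k^2).$$
Since $m_k\le1-A_k$, condition (18) holds. Lemma 2 gives the upper bound.

**Lower bound.** For orthonormal $e_1,\dots,e_N$, write $x^j=\langle x,e_j\rangle$ and set $x^0=x^{N+1}=0$. Define $B:\mathbb R^d\to\mathbb R^{N+1}$ by $(Bx)_j=(x^j+x^{j+1})/(2t)$ for $0\le j\le N$. Then $\|B\|\le1/t$.

Let $\omega=2\operatorname{arccosh}t$, and let $\pi$ be the unit vector in the direction of $\sum_j\sinh(j\omega)e_j$. Since $2+2\cosh\omega=4t^2$, the vector $(I-B^\top B)\pi$ is parallel to $e_N$. Also $\pi_1=\langle\pi,e_1\rangle\ge N^{-3/2}e^{-N\omega}$.

Put $\eta=\frac14(1-\frac1t)$ and $\delta=\eta^2\pi_1/(tT)$. With $f_0=(1,0,\dots,0)$, define
$$\ell^-(x)=\chi(\|Bx+\delta f_0\|),\qquad \chi(r)=\begin{cases}r^2/2,&r\le1,\\ r-\frac12,&r>1.\end{cases}$$
This loss belongs to $\mathcal F$, and
$$\phi(\ell^-)\le\max_r\Big[\frac{(r/t+\delta)^2}2-\frac{r^2}{2t}\Big]=\frac{\delta^2}{8\eta}.$$

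At a point orthogonal to $e_k,\dots,e_N$, the value and gradient of $\ell^-$ depend only on $e_1,\dots,e_k$. We can therefore choose the frame adaptively, as in Step 5 of Appendix B, so that all $N$ queries are orthogonal to $e_N$. Since $d\ge2N+1$, there is a unit vector $e'$ orthogonal to the frame and to all queries. Set $u^\circ=\eta\pi+\sqrt{T^2-\eta^2}\,e'$.

Consider a query $x$ with data (2), and let $r=\|Bx+\delta f_0\|$. Since $\|g\|\le\min\{r,1\}/t$, we have $b\ge0$. Moreover,
$$\|u^\circ-v\|^2=T^2-2\eta\langle\pi,v\rangle+\|v\|^2 .$$

- If $r\le1$, then $v=(I-B^\top B)x-\delta e_1/(2t)$, so $\langle\pi,v\rangle=-\delta\pi_1/(2t)$.
- If $r>1$, then $\|x\|\ge t(1-\delta)\ge1$. So $\|v\|\ge4\eta$ and $\|v\|^2-2\eta\|v\|\ge8\eta^2\ge\eta\delta\pi_1/t$.

In both cases $\|u^\circ-v\|^2\ge T^2+\eta\delta\pi_1/t$, and hence $\|u^\circ-v\|\ge T+\eta\delta\pi_1/(3tT)$.

Let $\ell^+$ be the loss of Lemma 1(c) built from the $N$ answers. The certificate cannot distinguish it from $\ell^-$. Evaluating the formula for $\phi(\ell^+)$ at $u^\circ$ and using $h(r)\ge r-1$ gives
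$$\phi(\ell^+)-\phi(\ell^-)\ge\frac{t-1}2+\frac{\eta\delta\pi_1}{3tT}-\frac{\delta^2}{8\eta}\ge\frac{t-1}2+\frac{\eta^3\pi_1^2}{5t^2T^2}.$$
The estimate for $\pi_1$ completes the proof, with $c(t)=\eta^3/(5t^2T^2)$. ∎
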